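\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{The Width--Sample Trade-off for Convex Estimation\\ from Non-Linear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

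\begin{document}
\maketitle

\begin{abstract}
Minimizing a convex loss of a linear predictor recovers a signal $x_0\in\R^n$ from non-linear Gaussian observations, provided that the output is correlated with the linear measurement. We determine what convex losses can do when this correlation vanishes, as it does in phase retrieval. We allow the loss to be jointly convex in $k$ linear predictors and call $k$ its \emph{width}. For every noisy single-index model with generative exponent $q+1\ge2$, the best convex loss of width $k\ge 2$ needs
\[
n^{(1+q+\dots+q^{k-1})/(1+q+\dots+q^{k-2})}
\]
observations, up to logarithmic factors. The lower bound is unconditional, covers non-separable losses, and depends on the conditioning of the loss only through a logarithm. Thus noisy phase retrieval needs $n^{k/(k-1)}$ observations at width $k$, and width $\Theta(\log n)$ is necessary and sufficient for linear sample size. We also characterize the multi-index models that convex losses of bounded width recover from linearly many observations, and we give a single random loss that works for each of them. The main tool is a finite-sample comparison theorem for the law of the minimizer of a matrix-valued convex program.
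\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let a unit vector $x_0\in\R^n$ be observed through $y_i=f(\ip{a_i}{x_0})$, $i=1,\dots,m$, with Gaussian vectors $a_i$ and a possibly random non-linearity $f$. Plan and Vershynin \cite{PV} showed that least squares over a convex signal set $K$ estimates a multiple $\mu x_0$ of the signal, although it ignores $f$. Genzel \cite{Genzel} proved that the same is true of
\begin{equation}\label{eq:scalar}
\min_{x\in K}\ \frac1m\sum_{i=1}^m\mathcal L(\ip{a_i}{x},y_i)
\end{equation}
for a large class of convex losses $\mathcal L$, as soon as $m$ exceeds the effective dimension of $K$.

These guarantees are informative only if $\mu\ne0$. Suppose that $\E[\ip{a_i}{x_0}\mid y_i]=0$, which holds for every even non-linearity. By Jensen's inequality, $x=0$ then minimizes the expected loss, whichever convex $\mathcal L$ is used. This case is set aside in \cite{Genzel}. That paper closes by asking how the loss should be chosen, and which \emph{multi-index} models can be recovered efficiently.

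For a multi-index model, the natural version of \eqref{eq:scalar} uses a loss that is jointly convex in several linear predictors. Nothing forces the number of predictors to equal the number of signals, so the following question makes sense even for a single signal:
\begin{quote}\itshape
How many observations does the best convex loss of $k$ linear predictors need?
\end{quote}
At first the additional predictors seem useless, because Jensen's inequality still places the population minimizer at the origin. But the empirical minimizer is not zero, and its columns, though short, may point towards $x_0$. We determine when they can.

\subsection{Observation Model and Generative Exponent}

We work with $r$ signals throughout. For $r=1$ we write $x_0$ in place of $X_0$.
\begin{itemize}
\item[(M1)] The observations are $y_i=f(X_0^\T a_i)$, $i=1,\dots,m$. The matrix $X_0\in\R^{n\times r}$ has orthonormal columns, and the $a_i\sim\mathcal N(0,I_n)$ are independent and form the rows of $A$. The link $f$ is a random function from $\R^r$ to a Euclidean space $\mathcal Y$, drawn afresh for each $i$ and independently of $A$.
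\end{itemize}
We put $\y=(y_1,\dots,y_m)$ and let $(g,y)$ denote a generic copy of $(X_0^\T a_i,y_i)$. Our lower bounds use two further assumptions.
\begin{itemize}
\item[(M2)] Some noise enters before the non-linearity: $f(g)=f_0(g+\varsigma z)$, where $\varsigma>0$, $z\sim\mathcal N(0,I_r)$, and $f_0$ is an arbitrary random function independent of $z$.
\item[(M3)] For some integer $q\ge1$, we have $\E[p(g)\mid y]=\E[p(g)]$ for all polynomials $p$ of degree at most $q$.
\end{itemize}
The least degree of a polynomial that violates the identity in (M3) is the \emph{generative exponent} of the link \cite{DPLB}. A link with exponent $q+1\ge 2$ therefore satisfies (M3). Noisy phase retrieval, $y=|g+\varsigma z|$, has exponent $2$.

\subsection{Generalized Estimator of Width $k$}

A \emph{loss of width $k$} is a measurable function $F\colon\R^{m\times k}\times\mathcal Y^m\to\R$ that is convex in its first variable. It defines the program
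\begin{equation}\label{eq:P}
\min_{X\in\R^{n\times k}}F(AX,\y).\tag{$P_F$}
\end{equation}
The main example is $F(AX,\y)=\sum_i\mathcal L(X^\T a_i,y_i)$. In general $F$ may couple the observations, and it may depend on $f$, $m$ and $n$ in any way.

\begin{definition}
Let $\kappa\ge m$. A loss is \emph{$\kappa$-admissible} if it is twice continuously differentiable in its first variable and, for all $V$ and $\y$,
\begin{itemize}
\item[(L1)] $0\preceq\nabla^2F(V,\y)\preceq\kappa I$ and $\|\nabla F(0,\y)\|_F\le\kappa$,
\item[(L2)] $\nabla^2F(V,\y)\succeq\kappa^{-1}I$.
\end{itemize}
The \emph{overlap} of the minimizer $\hat X$ of \eqref{eq:P} with $X_0$ is
\[
\ov_\kappa(\hat X,X_0):=\max\Big\{\frac{\|X_0^\T\hat Xe\|}{\|\hat Xe\|}\ :\ e\in\R^k,\ \|e\|=1,\ \|\hat Xe\|\ge\kappa^{-1}\Big\},\qquad\max\emptyset:=0 .
\]
\end{definition}

The overlap credits the program with the best linear combination of its columns, even one chosen with knowledge of $X_0$, as long as that combination is visible at precision $\kappa^{-1}$. Our bounds on $m$ involve only $\log\kappa$, which should be read as a number of digits. A loss such as the hinge becomes admissible with $\log\kappa=O(\log m)$ after smoothing at scale $m^{-C}$ and adding $m^{-C}\|V\|_F^2$. It also suffices that (L1) and (L2) hold for all $\y$ outside a set of small probability, since $F$ can be redefined on that set.

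\subsection{A First Glimpse of the Trade-off}

\begin{theorem}\label{thm:tradeoff}
Assume {\rm(M1)} with $r=1$ and {\rm(M2)}, and let the link have generative exponent $q+1\ge2$. Fix $k\ge2$ and $\tau\in(0,1)$, and put
\[
\gamma:=\frac{1+q+\dots+q^{k-1}}{1+q+\dots+q^{k-2}} .
\]
There are constants $c,C>0$, depending only on $f$, $k$ and $\tau$, such that the following holds for all large $n$.
\begin{enumerate}
\item[(1)] If $4n\le m\le c\,n^{\gamma}(\log\kappa)^{-2(\gamma-1)}$, then every $\kappa$-admissible loss of width $k$ satisfies $\ov_\kappa(\hat X,x_0)\le\tau$ with probability at least $1-2/\kappa$.
\item[(2)] If $m\ge Cn^\gamma$ and $\kappa=m^{10k^2}$, then there is a $\kappa$-admissible loss of width $k$, independent of $x_0$, with $\ov_\kappa(\hat X,x_0)\ge1-\tau$ with high probability. It is a sum of one convex term per observation, and the last column of $\hat X$ achieves this bound.
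\end{enumerate}
\end{theorem}

The exponent has a simple origin. A random vector has overlap about $n^{-1/2}$ with $x_0$. One step of a non-linear power iteration turns overlap $\rho$ into about $\sqrt{m/n}\,\rho^q$. The sample size at which $k-1$ steps reach constant overlap is $n^\gamma$. In words:
\begin{quote}\itshape
A convex loss of width $k$ can produce a random start and carry out $k-1$ power iterations. Up to logarithmic factors, it can do no better.
\end{quote}
The second half of this statement is the difficult one. A convex program has no rounds and no order among its columns. An iterative solver makes many passes over the data, so lower bounds for algorithms with $k$ rounds do not apply to its solution.

\subsection{Contributions and Related Work}

Theorem~\ref{thm:tradeoff} is our main result. Its lower bound comes from Theorem~\ref{thm:lower}, which holds for every width and any number of signals. That theorem rests on a comparison principle, Theorem~\ref{thm:comparison}. As a further consequence, Theorem~\ref{thm:multi} answers the multi-index question of \cite{Genzel} for convex losses of bounded width.

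The observation that a misspecified fit still finds the direction of $x_0$ goes back to Brillinger \cite{Brillinger} and to Li and Duan \cite{LiDuan}. Limits that hold for all convex losses or penalties are known at width one: see \cite{CM,TPT} for the proportional regime, \cite{FKXS} for fixed dimension, and \cite{CS} for heteroskedastic regression. We are not aware of an earlier bound on sample complexity in terms of the width. Existing convex methods for even links either lift to order $n^2$ variables \cite{CSV,TR} or take an anchor vector as input \cite{BR,GS}.

The generative exponent was introduced in \cite{DPLB}. That paper shows that about $n^{(q+1)/2}$ observations suffice in polynomial time and are necessary for statistical query and low-degree algorithms. Recursions for the overlap, round by round, are known for first-order methods \cite{CMW} and for matrix--vector queries \cite{SAR}. Our contribution is to find such a recursion inside an arbitrary convex program, with the width in the role of the number of rounds. The class of multi-index links that appears in Theorem~\ref{thm:multi} was identified, for sequential algorithms, in \cite{Troiani,DLB}, following \cite{ABM}.

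At width one, the standard tool for exact analysis is the convex Gaussian min-max theorem \cite{TOH}. An asymptotic version for matrix variables appeared recently in \cite{MCGMT}, which also shows that the scalar inequality has no direct finite-sample analogue for $k\ge2$. The work closest to our method is that of Asgari, Montanari and Saeed \cite{AMS}, who analyze matrix-valued programs by the Kac--Rice formula, building on \cite{MBB}. Their bounds concern $m\asymp n$, are accurate up to a factor $e^{o(n)}$, and apply to minimizers that are well-conditioned as matrices. We need to resolve overlaps of size $n^{-1/2}$ for minimizers whose singular values differ by powers of $n$. For this we prove a determinant inequality that reduces the loss to a factor $\kappa^{O(k^2)}$.

Several devices are borrowed. Computing the density of a minimizer after a random linear perturbation is familiar from differential privacy \cite{CMS}. The proof of the determinant inequality uses the duality for characteristic polynomials of real Gaussian matrices \cite{APS} and a unitary average as in superbosonization \cite{LSZ}. Our upper bounds use the classical idea of imposing a lexicographic order through rapidly decreasing weights.

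\subsection{Outline and Notation}

Section~\ref{sec:main} states the general results, and Section~\ref{sec:cons} gives consequences and examples. Section~\ref{sec:concl} lists what remains open. The main proofs are in Section~\ref{sec:proofs}.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\ip\cdot\cdot$ the Euclidean or Frobenius inner product. We identify $\R^{m\times k}$ with $\R^m\otimes\R^k$. For a matrix $Z$ with $m$ rows and a symmetric operator $D$ on $\R^{m\times k}$, we set
\[
\mathcal H_Z(D):=(Z\otimes I_k)^\T D\,(Z\otimes I_k).
\]
Thus $\mathcal H_A(\nabla^2F)$ is the Hessian of the objective of \eqref{eq:P}. Unnumbered constants $c,C>0$ may change from line to line. ``With high probability'' means with probability at least $0.99$.

\section{Main Results}\label{sec:main}

\subsection{A Bound for All Convex Losses}

\begin{theorem}\label{thm:lower}
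Assume {\rm(M1)--(M3)} and $4n\le m\le\kappa$, and let $F$ be a loss of width $k$ that satisfies {\rm(L1)}. There is a constant $C$, depending only on $r$, $q$ and $\varsigma$, with the following property. Define
\begin{equation}\label{eq:rho}
\rho_0:=0,\qquad\rho_j:=\rho_{j-1}+C\,\frac{k^2\log\kappa+\sqrt m\,\rho_{j-1}^{\,q}}{\sqrt n},
\end{equation}
and suppose that $\rho_k\le1/4$. Then the following implication holds with probability at least $1-\kappa^{-1}$. If $X\mapsto F(AX,\y)$ is $\kappa^{-1}$-strongly convex, then its minimizer satisfies
\[
\|X_0^\T\hat Xe\|\le\rho_k\|\hat Xe\|+\kappa^{-2}\qquad\text{for all unit vectors }e\in\R^k .
\]
\end{theorem}

Under (L2), the objective is $\kappa^{-1}$-strongly convex whenever $\sigma_{\min}(A)\ge1$. The latter fails with probability at most $e^{-n/8}$, which is below $\kappa^{-1}$ when $\rho_k\le1/4$. For admissible losses we therefore get
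\begin{equation}\label{eq:ovbound}
\ov_\kappa(\hat X,X_0)\le\rho_k+\kappa^{-1}\quad\text{with probability at least }1-2/\kappa .
\end{equation}

\subsection{A Comparison Theorem for Matrix-Valued Programs}\label{sec:comp}

We first perturb the program slightly, so that its minimizer has a density. Let $\epsilon:=\kappa^{-5}$, let $\Xi\in\R^{n\times k}$ be an independent standard Gaussian matrix, and let $X^\epsilon$ minimize $F(AX,\y)+\epsilon\ip\Xi X$. Let $\mathcal E$ be the event that
\[
1\le\sigma_{\min}(A)\le\|A\|\le\kappa,\qquad X\mapsto F(AX,\y)\text{ is $\kappa^{-1}$-strongly convex},\qquad\|\Xi\|_F\le\kappa .
\]
On $\mathcal E$, strong convexity and (L1) give
\begin{equation}\label{eq:apriori}
\|X^\epsilon-\hat X\|_F\le\kappa^{-3},\qquad\|X^\epsilon\|_F\le\kappa^4,\qquad\sup_{\|X\|_F\le\kappa^4}\|\nabla F(AX,\y)\|_F\le2\kappa^6 .
\end{equation}
If $(A,\y)$ satisfies the first two conditions of $\mathcal E$, then $X\mapsto-A^\T\nabla F(AX,\y)$ is a diffeomorphism, and it sends $X^\epsilon$ to $\epsilon\Xi$. The conditional density of $X^\epsilon$ at $X$ is therefore
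\begin{equation}\label{eq:density}
(2\pi\epsilon^2)^{-nk/2}\exp\Big(-\frac{\|A^\T\Psi\|_F^2}{2\epsilon^2}\Big)\det\mathcal H_A(D),\qquad\Psi:=\nabla F(AX,\y),\quad D:=\nabla^2F(AX,\y).
\end{equation}

The position of the column space of $X$ relative to the signals is described by
\[
W:=(I-X_0X_0^\T)X,\qquad Q:=W^\T W,\qquad\Theta(X):=X_0^\T XQ^{-1/2}\in\R^{r\times k},
\]
which is defined for almost every $X$.

We now introduce an auxiliary problem that involves only $r+k$ Gaussian columns. Put $N:=n-r-k$ and $G:=AX_0$, and let $\Gamma\in\R^{m\times k}$ be a standard Gaussian matrix independent of $(G,\y)$. Given $\Theta\in\R^{r\times k}$, a differentiable loss $\tilde F$ of width $k$, and a deterministic positive definite $S\in\R^{k\times k}$, set
\[
\Phi:=\nabla\tilde F(G\Theta+\Gamma,\y)\,S^{-1}.
\]
For $t\ge1$, consider the event
\begin{equation}\label{eq:Dt}
\mathcal D_t:=\big\{\|\Phi\|\le\sqrt N,\quad\|G^\T\Phi\|\le t\sqrt N,\quad\|\Gamma^\T\Phi-NI_k\|\le2t\sqrt N\big\}.
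\end{equation}
Let $\pi_t(\Theta)$ be the supremum of $\P(\mathcal D_t)$ over all such $\tilde F$ and $S$.

\begin{theorem}\label{thm:comparison}
Assume {\rm(M1)} and {\rm(L1)}, with $n\ge100$, $k+r\le n/2$ and $4n\le m\le\kappa$. There is a numerical constant $C$ such that, for every Borel set $\mathcal B\subset\R^{n\times k}$ on which $\Theta$ is defined and every $t\ge1$,
\[
\P\big(\{X^\epsilon\in\mathcal B\}\cap\mathcal E\big)\le\kappa^{Ck(k+r)}\Big(e^{-t^2/2}+\sup_{X\in\mathcal B}\pi_t(\Theta(X))\Big).
\]
\end{theorem}

The conditions in \eqref{eq:Dt} are a finite-sample form of the fixed-point equations known from the proportional regime. The theorem says that the minimizer is unlikely to lie where these equations cannot be met to relative accuracy $t/\sqrt N$. The matrix $S$ acts as an averaged Hessian of the loss. Its eigenvectors, listed by decreasing eigenvalue, supply the order of the $k$ rounds in \eqref{eq:rho}.

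\subsection{Turning Several Stages into One Convex Loss}

Consider a sequence of least-squares fits in which the $j$-th target $T_j$ is a function of the earlier predictors. The next lemma combines these fits into one jointly convex loss. No monotonicity of the $T_j$ is required.

\begin{lemma}\label{lem:convexify}
Let $T_j\colon\R^{j-1}\to\R$, $j=1,\dots,k$, be $C^2$ functions with $|T_j|,\|\nabla T_j\|,\|\nabla^2T_j\|\le b$, where $T_1$ is a constant. For weights $\omega_j>0$ and $\lambda\in(0,1]$, put
\begin{equation}\label{eq:loss}
\mathcal L(v):=\sum_{j=1}^k\lambda^{2j}\Big(\frac{\omega_j}2v_j^2-\frac{\sin(\lambda v_j)}{\lambda}\,T_j(v_1,\dots,v_{j-1})\Big).
\end{equation}
With $R:=\diag(\lambda,\dots,\lambda^k)$, we have
\[
\|R^{-1}\nabla^2\mathcal L\,R^{-1}-\diag(\omega)\|\le3kb\lambda,\qquad|\lambda^{-2j}\partial_j\mathcal L-(\omega_jv_j-T_j)|\le b\lambda(|v_j|+k).
\]
\end{lemma}

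\begin{proof}
After conjugation by $R^{-1}$, the Hessian of the $j$-th sine term consists of three parts: the entry $(j,j)$, the entries $(j,l)$ and $(l,j)$ with $l<j$, and the block with both indices below $j$. Each part has norm at most $b\lambda$. The second bound follows from
\begin{equation}\label{eq:grad}
\lambda^{-2j}\partial_j\mathcal L=\omega_jv_j-\cos(\lambda v_j)T_j-\sum_{l>j}\lambda^{2(l-j)-1}\sin(\lambda v_l)\,\partial_jT_l
\end{equation}
and $1-\cos u\le|u|$.
\end{proof}

\subsection{Extension to Multi-Index Models}

\begin{definition}
A subspace $U\subset\R^r$, with orthogonal projection $P_U$, is \emph{saturated} if $\E[g\mid P_Ug,y]\in U$ almost surely. A link is a \emph{staircase} if $\R^r$ is its only saturated subspace.
\end{definition}

Staircases are the links of generative leap exponent one in the terminology of \cite{DLB}. For real-valued outputs, we define a random loss $\mathcal L_\star(v,y)$ of width $r$ by \eqref{eq:loss}, with $\omega_j=1$ and
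\[
T_j(v_1,\dots,v_{j-1},y)=\cos\Big(\phi_j+\nu_j\arctan y+\sum_{l<j}w_{jl}v_l\Big).
\]
Here $\phi_j$ and $\nu_j$ are uniform on $[0,1]$, the vector $(w_{jl})_{l<j}$ is uniform in the unit ball, and $\lambda$ is uniform on $(0,1/(6r))$, all independently. Trigonometric transforms of the output have been used for dimension reduction before \cite{ZZ}. By Lemma~\ref{lem:convexify}, $\mathcal L_\star$ is strongly convex in $v$. It does not depend on $f$, $m$ or $n$.

As in \cite{Genzel}, the positive result below allows a convex signal set and corrupted observations $\tilde y_i$. We write $\varepsilon_{\rm adv}:=(\frac1m\sum_i|\tilde y_i-y_i|^2)^{1/2}$. The effective dimension of $L\subset\R^{n\times r}$ at scale $t$ is
\[
d_t(L):=t^{-2}\Big(\E\sup_{H\in L,\ \|H\|_F\le t}\ip\Xi H\Big)^2,
\]
with $\Xi$ a standard Gaussian matrix.

\begin{theorem}\label{thm:multi}
Assume {\rm(M1)} with $\mathcal Y=\R$.
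\begin{enumerate}
\item[(1)] Let $f$ be a staircase. For almost every $\mathcal L_\star$ there are an invertible $M\in\R^{r\times r}$ and a constant $C$, depending only on $f$ and $\mathcal L_\star$, with the following property. Let $K\subset\R^{n\times r}$ be convex with $X_0M\in K$, let $t>0$, and put $d:=1+d_t(K-X_0M)$. If $m\ge Cd$, then with high probability every minimizer $\hat X$ of $\sum_i\mathcal L_\star(X^\T a_i,\tilde y_i)$ over $K$ satisfies
\[
\|\hat X-X_0M\|_F\le t\qquad\text{whenever}\quad t>C\big(\sqrt{d/m}+\varepsilon_{\rm adv}\big).
\]
\item[(2)] Let $f$ satisfy {\rm(M2)} and have a saturated subspace $U\ne\R^r$. Let the columns of $X_2$ be an orthonormal basis of $X_0U^\perp$. For $k\ge2$ and $\tau>0$ there is $c>0$ such that, if
\[
4n\le m\le c\,n^{k/(k-1)}(\log\kappa)^{-2/(k-1)},
\]
then every $\kappa$-admissible loss of width $k$ satisfies $\ov_\kappa(\hat X,X_2)\le\tau$ with high probability.
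\end{enumerate}
\end{theorem}

For noisy links, unconstrained programs and polynomial precision, this gives a dichotomy:
\begin{quote}\itshape
A convex loss of bounded width recovers the span of the signals from $O(n)$ observations if and only if the link is a staircase. In that case width $r$ suffices, and the link need not be known.
\end{quote}

\section{Consequences and Examples}\label{sec:cons}

\subsection{Examples of Links}

\begin{example}
The sample sizes of Theorem~\ref{thm:tradeoff} for small parameters are as follows.
\[
\begin{array}{l|cccc}
&k=2&k=3&k=4&k\to\infty\\\hline
q=1\ \text{(phase retrieval)}&n^2&n^{3/2}&n^{4/3}&n\\
q=2&n^3&n^{7/3}&n^{15/7}&n^2\\
q=3&n^4&n^{13/4}&n^{40/13}&n^3
\end{array}
\]
Every additional predictor saves a power of $n$.
\end{example}

\begin{example}
Let $\theta$ be the median of $|g_1|$, and let $y=2\sign(g_1)+\sign(g_2)\sign(|g_1|-\theta)$. Then $y$ is independent of $g_2$, so a least-squares fit to any function of $y$ misses the second signal. A saturated subspace contains $\E[g\mid y]$, and hence the first coordinate axis. That axis is not saturated, because $(g_1,y)$ determines $\sign(g_2)$. So this link is a staircase, and $\mathcal L_\star$ recovers the span of both signals at width two.
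\end{example}

\subsection{Very Small and Very Large Width}

\begin{corollary}
Assume {\rm(M1)--(M3)} and $m\ge4n$. Each of the following holds for every $\kappa$-admissible loss of width $k$, with probability at least $1-2/\kappa$.
\begin{enumerate}
\item[(1)] If $k=1$, then $\ov_\kappa(\hat X,X_0)\le C\log\kappa/\sqrt n$.
\item[(2)] If $q\ge2$ and $m\le c\,n^q(k^3\log\kappa)^{-2q}$, then $\ov_\kappa(\hat X,X_0)\le Ck^3\log\kappa/\sqrt n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both bounds are trivial unless $k^3\log\kappa/\sqrt n$ is small. Part (1) is then \eqref{eq:ovbound}. In part (2), the assumption gives $\sqrt m\,(2k\rho_1)^q\le k^2\log\kappa$, so $\rho_j\le2j\rho_1$ by induction.
\end{proof}

Thus no choice of loss rescues the unconstrained version of \eqref{eq:scalar} with polynomially many observations. For $q\ge2$, no loss of width $n^{o(1)}$ and polynomial conditioning comes close to the sample size $n^{(q+1)/2}$ that is achievable in polynomial time \cite{DPLB}.

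\subsection{The Width Needed for Linear Sample Size}

\begin{corollary}\label{cor:log}
Assume {\rm(M1)} with $r=1$ and {\rm(M2)}, and let the generative exponent be $2$. For $\tau\in(0,1)$ there is $\delta_0$ such that the following holds for each fixed $\delta\ge\delta_0$, for $m=\lceil\delta n\rceil$ and for all large $n$.
\begin{enumerate}
\item[(1)] If $k\le\log n/(8\log\delta)$ and $\log\kappa\le n^{1/4}$, then every $\kappa$-admissible loss of width $k$ has overlap at most $\tau$ with high probability.
\item[(2)] For $k=1+\lceil4\log n/\log\delta\rceil$, some $\kappa$-admissible quadratic loss with $\log\kappa=O(\log^2n)$ has overlap at least $1-\tau$ with high probability.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) For large $\delta_0$, the recursion \eqref{eq:rho} gives $\rho_k\le Ck^3n^{-1/4}\delta^k$, which tends to zero.

(2) Choose $\varphi$ with $|\varphi|\le1$, $\E\varphi(y)=0$ and $c_2:=\E[\varphi(y)(g^2-1)]\ne0$. Let $D=\diag(\varphi(y_i))$, let $P$ project onto the range of $A$, and let $w\in\R^m$ be an independent standard Gaussian vector. For $V=[V_1,\dots,V_k]$, put
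\[
F(V,\y)=\sum_{j=1}^k\lambda^{2j}\big(\tfrac12\|V_j\|^2-\ip{V_j}{T_j}\big),\qquad T_1=w,\quad T_j=DV_{j-1},\quad\lambda=m^{-1}(|c_2|/2)^k .
\]
After rescaling as in Lemma~\ref{lem:convexify}, the Hessian is within $2\lambda$ of the identity. So $F$ is admissible with $\log\kappa=O(\log^2n)$ when $\|w\|\le2\sqrt m$. The columns of $A\hat X$ satisfy $V_j=P(T_j+\lambda^2DV_{j+1})$, with $V_{k+1}=0$. It follows that $\max_j\|V_j\|\le2\|w\|$ and
\[
\|V_k-(PDP)^{k-1}w\|\le2k\lambda^2\|w\| .
\]
By Bernstein's inequality and a net argument, $A^\T A/m$ and $A^\T DA/m$ are within $C\delta^{-1/2}$ of $I$ and $c_2x_0x_0^\T$, respectively, with probability tending to one. Hence $PDP$ has an eigenvalue of modulus at least $|c_2|/2$, whose unit eigenvector $v$ is within $C\delta^{-1/2}$ of $Ax_0/\sqrt m$. All other eigenvalues are smaller by a factor of at least $\delta^{1/4}$.

With probability at least $0.995$ we have $|\ip wv|\ge c$ and $\|Pw\|\le2\sqrt n$. Then $V_k=a(v+o(1))$ with $|a|\ge c(|c_2|/2)^k$. So the last column of $\hat X$ has the required direction and length. The probability of success does not depend on $x_0$, so by Fubini's theorem $w$ can be fixed.
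\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

When the output is uncorrelated with the linear measurements, the sample complexity of convex estimation is determined by two integers: the generative exponent of the link and the width of the loss. Three questions are not settled here.
\begin{itemize}
\item \emph{Signal sets.} Our lower bounds concern unconstrained programs. It would be interesting to know what replaces $n$ when a convex constraint or regularizer is added.
\item \emph{Noiseless links.} We use (M2) to give the loss curvature in the signal directions, and we expect different exponents without it. For instance, PhaseMax has only $n$ variables and recovers a signal from about $n^{3/2}$ exact magnitudes with a random anchor \cite{GS}.
\item \emph{Logarithms.} We do not know whether the factor involving $\log\kappa$ in Theorem~\ref{thm:tradeoff} can be removed.
\end{itemize}

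\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Write $[j]:=1+q+\dots+q^{j-1}$, with $[0]=0$. Put $\beta:=\gamma-1=q^{k-1}/[k-1]$ and $p_j:=q^{j-1}[k-j]/[k-1]$. Then
\begin{equation}\label{eq:pj}
1=p_1>p_2>\dots>p_k=0,\qquad p_{j+1}=qp_j-\beta .
\end{equation}

\begin{proof}[Proof of part (1)]
Let $\zeta:=\log\kappa/\sqrt n$. The assumption reads $4\le m/n\le c\,\zeta^{-2\beta}$. In particular, $\zeta$ is small when $c$ is small. By \eqref{eq:rho}, \eqref{eq:pj} and induction, $\rho_j\le C\zeta^{p_j}$ for $j<k$, with $C$ independent of $c\le1$. One more step gives $\rho_k\le C(\zeta^{p_{k-1}}+\sqrt c)$. For small $c$ this is at most $\min\{\tau/2,1/4\}$, and \eqref{eq:ovbound} applies.
\end{proof}

\begin{proof}[Proof of part (2)]
Let $m':=\lceil C_*n^\gamma\rceil$ and $\delta:=m'/n$, where $C_*\ge1$ is chosen below, and assume $m\ge km'$. Choose disjoint blocks $I_1,\dots,I_k$ of $m'$ observations, with measurement matrices $A_1,\dots,A_k$. Limits are taken as $n\to\infty$ with $C_*$ fixed.

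\emph{Step 1: An iteration.} Let $s=q+1$, and let $\mathrm{He}_l$ denote the monic Hermite polynomials. Centering and halving $\sign\E[\mathrm{He}_s(g)\mid y]$ gives a function $\varphi$ with $|\varphi|\le1$ whose coefficients $c_l:=\E[\varphi(y)\mathrm{He}_l(g)]$ satisfy $c_0=\dots=c_q=0$ and $c_s\ne0$. Put $\chi(v):=\cos(v-s\pi/2)$ and $T(v,y):=\varphi(y)\chi'(v)$. With $A_j^+$ the pseudoinverse, define
\[
x_1:=\sqrt\delta\,A_1^+\mathbf 1,\qquad x_j:=\sqrt\delta\,A_j^+\big(T(\ip{a_i}{x_{j-1}},y_i)\big)_{i\in I_j}.
\]
Fix $x\in\R^n$ and let $\mu=\ip x{x_0}$. The generating function of the Hermite polynomials gives
\[
\E[\varphi(y)\chi(\ip ax)]=e^{-\|x\|^2/2}h(\mu),\qquad h(\mu):=\mathrm{Re}\sum_{l\ge s}\mathrm i^{\,l-s}\,\frac{c_l\mu^l}{l!}.
\]
Differentiating in $x$, we obtain
\begin{equation}\label{eq:drift}
b(x):=\E[a\,T(\ip ax,y)]=e^{-\|x\|^2/2}\big(h'(\mu)x_0-h(\mu)x\big).
\end{equation}
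If $\|x\|$ is bounded and $\mu\to0$, then $\|b(x)\|\asymp|\mu|^q$, and the direction of $b(x)$ is $\pm x_0+o(1)$.

\emph{Step 2: The error of one fit.} For fixed $x$, the least-squares fit on block $j$ equals $b(x)+A_j^+\xi$, where $\xi_i=T(\ip{a_i}x,y_i)-\ip{a_i}{b(x)}$. We have $\E[\xi_ia_i]=0$ and $\E\xi_i^4\le C$. We claim that, uniformly in $x$,
\begin{equation}\label{eq:ls}
\|A_j^+\xi\|=O_\P(\delta^{-1/2}),\qquad\ip{A_j^+\xi}{x_0}=O_\P(m'^{-1/2}).
\end{equation}
The first bound follows from $\E\|A_j^\T\xi\|^2\le Cm'n$ and from $\sigma_{\min}(A_j)^2\ge m'/4$, which holds with probability tending to one.

For the second bound, take a plane containing $x$ and $x_0$. Let $B\in\R^{m'\times2}$ and $B'$ be the restrictions of $A_j$ to this plane and to its orthogonal complement. The component of $A_j^+\xi$ in the plane is $(B^\T PB)^{-1}B^\T P\xi$, where $P$ projects onto the orthogonal complement of the range of $B'$. This projection is uniformly distributed and independent of $(B,\xi)$. So $\E P$ is a multiple of the identity, and $\mathrm{Var}(u^\T Pw)\le C\|u\|^2\|w\|^2/m'$ for fixed $u,w$. Since $B^\T\xi=O_\P(\sqrt{m'})$, we get $B^\T P\xi=O_\P(\sqrt{m'})$. Finally, $\|(B^\T PB)^{-1}\|\le\sigma_{\min}(A_j)^{-2}$. This proves \eqref{eq:ls}.

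\emph{Step 3: Growth of the overlap.} Let $\mu_j=\ip{x_j}{x_0}$. The vector $x_1$ is rotation invariant, and $\|x_1\|\to1$ in probability. Also, $x_{j-1}$ is independent of block $j$. Hence there is $C_1$, independent of $C_*$, such that with probability at least $0.995$ we have $\|x_1\|\le2$, $C_1^{-1}\le\sqrt n\,|\mu_1|\le C_1$, and
\[
x_j=\sqrt\delta\,b(x_{j-1})+e_j,\qquad\|e_j\|\le C_1,\qquad|\ip{e_j}{x_0}|\le C_1n^{-1/2}\qquad(2\le j\le k).
\]
By \eqref{eq:pj}, \eqref{eq:drift} and induction, $\sqrt\delta\,b(x_{j-1})$ has direction $\pm x_0+o(1)$ and length of order $C_*^{[j-1]/2}n^{-p_j/2}$, with implied constants independent of $C_*$. Indeed, for $2\le j<k$ this length tends to zero and is much larger than $n^{-1/2}$. It therefore gives the order of $|\mu_j|$, and $\|x_j\|\le C_1+1$. For $j=k$ the length is at least $c\sqrt{C_*}$. If $C_*$ is large, then $\|x_k\|\ge1$ and $|\mu_k|\ge(1-\tau/2)\|x_k\|$.

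\emph{Step 4: One convex program.} Put $\eta=m^{-2k}$ and $\lambda=\eta^2$. To an observation $i\in I_l$ assign the loss \eqref{eq:loss} with $\omega_l=1$ and $T_l=\sqrt\delta\,T(v_{l-1},y_i)$, or $T_1=\sqrt\delta$ if $l=1$. For all other indices $j$, and for observations outside the blocks, take $\omega_j=\eta$ and $T_j=0$. Let $F$ be the sum of these losses. By Lemma~\ref{lem:convexify} with $b=\sqrt\delta$, we have $\frac12\eta\lambda^{2k}I\preceq\nabla^2F\preceq2I$, and $F$ is $m^{10k^2}$-admissible.

With probability tending to one, $\|A\|\le2\sqrt m$ and all singular values of all $A_j$ lie in $[\sqrt{m'}/2,2\sqrt{m'}]$. By the second bound of the lemma, the column $\hat x_j$ of $\hat X$ then solves the normal equations of the $j$-th fit, with input $\hat x_{j-1}$, up to an error of norm $Cm\eta(1+\|\hat x_j\|)$. Therefore
\[
\|\hat x_j-x_j\|\le4\sqrt\delta\,\|\hat x_{j-1}-x_{j-1}\|+Cm\eta(1+\|\hat x_j\|),
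\]
where the first term is absent for $j=1$. Since $m^{k/2+1}\eta\to0$, it follows that $\|\hat x_k-x_k\|\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Theorem~\ref{thm:comparison}, the main task is to analyze the auxiliary problem.

\begin{proposition}\label{prop:aux}
Assume {\rm(M1)--(M3)}. There is $C_0=C_0(r,q,\varsigma)$ such that the following holds for $t\ge2$. Put $\bar\rho_0=0$ and $\bar\rho_j=\bar\rho_{j-1}+C_0(t+\sqrt m\,\bar\rho_{j-1}^{\,q})/\sqrt N$. If $\bar\rho_k<\|\Theta\|\le1$, then $\pi_t(\Theta)\le C_0me^{-t}$.
\end{proposition}

The proposition excludes only moderate overlaps. We exclude large ones by deforming $F$ continuously into a loss that ignores the observations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The assumption $\rho_k\le1/4$ implies $\sqrt n\ge4Ck^3\log\kappa$. If $C$ is large, the conditions of Theorem~\ref{thm:comparison} therefore hold. Moreover, the bounds on $A$ and $\Xi$ in the definition of $\mathcal E$ fail with probability at most $3e^{-n/8}\le\kappa^{-2}$.

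For $X$ of full rank, let $o(X):=\max_{e\ne0}\|X_0^\T Xe\|/\|Xe\|$. If $o(X)<1$, then $o(X)=\|\Theta(X)\|/(1+\|\Theta(X)\|^2)^{1/2}$. By \eqref{eq:apriori}, it suffices to show that $o(X^\epsilon)\le\rho_k$ on $\mathcal E$, outside an event of probability $3\kappa^{-2}$.

\emph{Step 1: A path of losses.} For $\vartheta\in[0,1]$, let $F_\vartheta(V,\y):=\vartheta F(V,\y)+\frac{1-\vartheta}2\|V\|_F^2$, and let $X(\vartheta)$ be its perturbed minimizer, with the same $\Xi$. Each $F_\vartheta$ satisfies (L1), and $\mathcal E$ is contained in the corresponding event for $F_\vartheta$. On $\mathcal E$, strong convexity and \eqref{eq:apriori} give $\|X(\vartheta)-X(\vartheta')\|_F\le\kappa^9|\vartheta-\vartheta'|$. Put $\eta:=\kappa^{-31k}$. We can fix a grid of at most $\kappa^{42k}$ points, from $0$ to $1$, along which consecutive minimizers differ by at most $\eta/6$ on $\mathcal E$.

\emph{Step 2: No moderate overlap.} Apply Theorem~\ref{thm:comparison} and Proposition~\ref{prop:aux} with $t=C_1k^2\log\kappa$ and $\mathcal B=\{X:\rho_k<o(X)\le1/2\}$. We first choose $C_1$ so that
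\[
\kappa^{42k}\,\kappa^{C'k(k+r)}\big(e^{-t^2/2}+C_0me^{-t}\big)\le\kappa^{-2},
\]
where $C'$ is the constant of Theorem~\ref{thm:comparison}. We then take $C\ge2C_0\max\{C_1,1\}$ in \eqref{eq:rho}, so that $\bar\rho_k\le\rho_k$. Every $X\in\mathcal B$ satisfies $\bar\rho_k<\|\Theta(X)\|\le1$. Hence, outside an event of probability $\kappa^{-2}$, no minimizer on the grid lies in $\mathcal B$.

\emph{Step 3: No degeneracy.} The density \eqref{eq:density} is at most $(\kappa^3/\epsilon)^{nk}=\kappa^{8nk}$. If $\sigma_{\min}(X)\le\eta$, then some column of $X$ is within $\sqrt k\,\eta$ of the span of the others. The set of such $X$ with $\|X\|_F\le\kappa^4$ has volume at most
\[
k\,(2\kappa^4)^{nk}(2\sqrt k\,\eta)^{n/2}\le\kappa^{-9nk}.
\]
So, outside an event of probability $\kappa^{42k-nk}\le\kappa^{-2}$, all minimizers on the grid satisfy $\sigma_{\min}>\eta$.

\emph{Step 4: Induction along the grid.} The column space of $X(0)=-\epsilon(A^\T A)^{-1}\Xi$ is uniformly distributed. By concentration on the sphere, $o(X(0))\le1/4$ outside an event of probability $2re^{-cn/r}\le\kappa^{-2}$. Now suppose that $o(X)\le1/4$, $\sigma_{\min}(X)>\eta$ and $\|X'-X\|\le\eta/6$. Then $o(X')\le(\frac14+\frac16)/(1-\frac16)=\frac12$. If $X'$ is a minimizer on the grid, Step 2 improves this to $o(X')\le\rho_k\le1/4$. By induction, $o(X(1))\le\rho_k$.
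\end{proof}

The proof of Proposition~\ref{prop:aux} uses two lemmas. The first says that the gradient of a convex function is rarely anticorrelated with its argument. It needs no bound on the size or regularity of the gradient.

\begin{lemma}\label{lem:pvalue}
Let $\phi$ be a differentiable convex function on a Euclidean space. Let $H$ be a random vector, $\bar H$ a fixed vector, and $u,p>0$. Suppose that $\P(\ip{H-\bar H}w<-u)\le p$ for all unit vectors $w$. Then
\[
\P\big(\ip{H-\bar H}{\nabla\phi(H)}<-u\|\nabla\phi(H)\|\big)\le p .
\]
\end{lemma}

\begin{proof}
Let $H_0$ be a point at which the inequality inside the last probability holds, and put $w=\nabla\phi(H_0)/\|\nabla\phi(H_0)\|$. By convexity, $\phi(H)\le\phi(H_0)$ implies $\ip{H-H_0}w\le0$, and hence $\ip{H-\bar H}w<-u$. So the distribution function $\mathsf F$ of $\phi(H)$ satisfies $\mathsf F(\phi(H_0))\le p$. The claim follows because $\P(\mathsf F(\phi(H))\le p)\le p$.
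\end{proof}

\begin{lemma}\label{lem:mehler}
Assume {\rm(M3)}. Let $u=\Theta^\T g+z$, where $\|\Theta\|\le1$ and $z$ is a standard Gaussian vector independent of $(g,y)$. Then $\Delta:=\E[g\mid y,u]-\E[g\mid u]$ satisfies $\E\|\Delta\|^2\le C\|\Theta\|^{2q}$, with $C=C(r,q)$.
\end{lemma}

\begin{proof}
Use a singular value decomposition, and add or remove coordinates of pure noise. We may then assume that $u_a=\varrho_ag_a+(1-\varrho_a^2)^{1/2}z_a$ for $a\le r$, with $\varrho:=\max_a\varrho_a\le\min\{\|\Theta\|,2^{-1/2}\}$. In these coordinates $\E[g_a\mid u]=\varrho_au_a$.

Let $\mathfrak h_\ell$, $\ell\in\mathbb N_0^r$, be the orthonormal Hermite polynomials. The density of $(u,g)$ with respect to the product of its marginals is Mehler's kernel $\mathcal K(u,g)=\sum_\ell\boldsymbol\varrho^\ell\mathfrak h_\ell(u)\mathfrak h_\ell(g)$, where $\boldsymbol\varrho^\ell=\prod_a\varrho_a^{\ell_a}$. Differentiating in $u_a$ gives
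\[
(g_a-\varrho_au_a)\,\mathcal K(u,g)=(1-\varrho_a^2)\sum_{\ell:\,\ell_a\ge1}\sqrt{\ell_a}\,\boldsymbol\varrho^{\ell-e_a}\mathfrak h_{\ell-e_a}(u)\mathfrak h_\ell(g),
\]
which also holds for $\varrho_a=0$.

Let $\E_0$ refer to the law under which $u$ and $y$ are independent. The true law of $(u,y)$ has density $p(u,y)=\E[\mathcal K(u,g)\mid y]$ with respect to it, where $u$ is held fixed. By (M3), $\E[\mathfrak h_\ell(g)\mid y]$ vanishes for $1\le|\ell|\le q$, and its $L^2$-norm is always at most one. The two expansions therefore give
\[
\E_0(p-1)^2\le\sum_{|\ell|>q}\varrho^{2|\ell|}\le C\varrho^{2q+2},\qquad\E_0\|p\Delta\|^2\le\sum_{|\ell|>q}|\ell|\,\varrho^{2|\ell|-2}\le C\varrho^{2q}.
\]
The event $\{p\ge1/2\}$ contributes at most $2\E_0\|p\Delta\|^2$ to $\E\|\Delta\|^2$. Its complement has probability at most $2\E_0(p-1)^2$. By Jensen's inequality, $\E\|\Delta\|^{2q+2}\le C$. So by H\"older's inequality the complement contributes at most $C(\varrho^{2q+2})^{q/(q+1)}=C\varrho^{2q}$.
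\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
Fix $\Theta$ with $\|\Theta\|\le1$, together with $\tilde F$ and $S$, and suppose that $\P(\mathcal D_t)>C_0me^{-t}$. After a rotation of $\R^k$, we may assume that $S=\diag(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k>0$. Let $\theta_1,\dots,\theta_k$ be the columns of $\Theta$. Fix $j$, let $P$ be the projection onto the first $j-1$ coordinates of $\R^k$, and put $\Theta_-:=\Theta P$ and $\Theta_+:=\Theta(I-P)$. We show that
\begin{equation}\label{eq:round}
\|\theta_j\|\le C_0\,\frac{t+\sqrt m\,\|\Theta_-\|^q}{\sqrt N}.
\end{equation}
By induction on $j$, this gives $\|\Theta\|\le\bar\rho_k$ and proves the proposition.

\emph{Step 1: Consequences of $\mathcal D_t$.} Put
\[
U:=G\Theta+\Gamma,\qquad U_-:=UP,\qquad\psi:=\nabla\tilde F(U,\y)\,\Theta_+^\T=\Phi S\Theta_+^\T,
\]
and let $a:=\tr(\Theta_+S\Theta_+^\T)$ and $b:=\|S\Theta_+^\T\|_F$. We may assume $b>0$, since otherwise $\theta_j=0$. The ordering of the $s_l$ gives $b^2\le s_ja$, and clearly $a\ge s_j\|\theta_j\|^2$. Hence
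\begin{equation}\label{eq:ab}
a\ge b\,\|\theta_j\| .
\end{equation}
Note that $\E[G\mid U_-]=(G\Theta_-+\Gamma P)\Theta_-^\T(I+\Theta_-\Theta_-^\T)^{-1}$ and $\Theta_-S\Theta_+^\T=0$. On $\mathcal D_t$ we therefore have
\begin{equation}\label{eq:onD}
\begin{gathered}
\|\psi\|_F\le\sqrt N\,b,\qquad|\ip G\psi|+|\ip{\E[G\mid U_-]}\psi|\le4\sqrt r\,t\sqrt N\,b,\\
\ip{\Gamma\Theta_+^\T}\psi\ge Na-2\sqrt r\,t\sqrt N\,b .
\end{gathered}
\end{equation}

\emph{Step 2: A decomposition of $G$.} Let $\alpha:=\varsigma^2/(1+\varsigma^2)$. By (M2), we can write $g=g'+g''$ with $g'=(g+\varsigma z)/(1+\varsigma^2)$, where $g''\sim\mathcal N(0,\alpha I_r)$ is independent of $(g',y)$. Given $g'$, $y$ and the corresponding row of $U_-$, the vector $g''$ is Gaussian with covariance $(\alpha^{-1}I+\Theta_-\Theta_-^\T)^{-1}\succeq\frac\alpha2I$. Enlarging the probability space row by row, we can thus write $G=H+E$. Here $E$ has independent $\mathcal N(0,\alpha/2)$ entries, and $E$, $\Gamma(I-P)$ and $(H,\y,U_-)$ are independent. The rows of $H$ have law $\mathcal N(0,(1-\alpha/2)I_r)$. Put
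\[
E':=E-\tfrac\alpha2\,\Gamma\Theta_+^\T,\qquad E'':=E\Theta_++\Gamma(I-P).
\]
These matrices are jointly Gaussian and uncorrelated. Hence $E'$, $E''$ and $(H,\y,U_-)$ are independent, and
\begin{equation}\label{eq:U}
U=U_-+E''+H\Theta_+ .
\end{equation}
Let $\bar H:=\E[H\mid\y,U_-]=\E[G\mid\y,U_-]$ and $\Delta:=\bar H-\E[G\mid U_-]$. Then
\begin{equation}\label{eq:decomp}
\tfrac\alpha2\,\Gamma\Theta_+^\T=G-\E[G\mid U_-]-E'-(H-\bar H)-\Delta .
\end{equation}

\emph{Step 3: The last three terms.} By \eqref{eq:U}, $E'$ is independent of $\psi$. Its covariance is at most the identity. So $\ip{E'}\psi\ge-t\|\psi\|_F$ outside an event of probability $e^{-t}$.

Next, the rows of $H$ satisfy $\E\exp(\|H_i\|^2/4)\le2^{r/2}$. By Markov's inequality, outside an event of probability $2^{r/2}me^{-t}$ we have
\begin{equation}\label{eq:subg}
\E[\exp(\|H_i\|^2/4)\mid\y,U_-]\le e^t\qquad\text{for all }i.
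\end{equation}
Condition on $(\y,U_-,E'')$ and assume \eqref{eq:subg}. The rows $H_i$ are then independent, and by Jensen's inequality $\exp(\|H_i\|^2/(4t))$ has conditional mean at most $e$. Hoeffding's inequality for sub-Gaussian variables gives $\P(\ip{H-\bar H}w<-Ct)\le e^{-t}$ whenever $\|w\|_F=1$. By \eqref{eq:U}, $\psi$ is the gradient of the convex function $H\mapsto\tilde F(U_-+E''+H\Theta_+,\y)$. So Lemma~\ref{lem:pvalue} yields $\ip{H-\bar H}\psi\ge-Ct\|\psi\|_F$, outside an event of probability $e^{-t}$.

Finally, \eqref{eq:subg} implies $\|\bar H_i\|^2\le4t$. The rows of $\E[G\mid U_-]$ are Gaussian with covariance at most the identity, so they obey the same bound outside an event of probability $2^{r/2}me^{-t}$. Then $\|\Delta_i\|^2\le16t$ for all $i$. Chernoff's bound for the independent variables $\min\{\|\Delta_i\|^2/(16t),1\}$, together with Lemma~\ref{lem:mehler}, gives
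\[
\|\Delta\|_F^2\le2m\,\E\|\Delta_1\|^2+16t^2\le C\big(m\|\Theta_-\|^{2q}+t^2\big),
\]
outside a further event of probability $e^{-t}$.

\emph{Step 4: Conclusion.} For large $C_0$, the exceptional events have total probability at most $C_0me^{-t}$. So some outcome in $\mathcal D_t$ avoids all of them. At this outcome, take the inner product of \eqref{eq:decomp} with $\psi$ and use \eqref{eq:onD}. This gives
\[
\tfrac\alpha2Na\le C\sqrt N\,b\,\big(t+\sqrt m\,\|\Theta_-\|^q\big).
\]
Together with \eqref{eq:ab}, this proves \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}

We integrate the density \eqref{eq:density}. Several factors in this integral are exponentially large or small in $Nk$, and they must cancel exactly. The following inequality provides the required precision.

\begin{lemma}\label{lem:det}
Let $Z\in\R^{m\times N}$ be a standard Gaussian matrix, and let $D\succeq0$ be any operator on $\R^{m\times k}$. Then
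\[
\E\det\mathcal H_Z(D)\le c_{N,k}\det(I+D),\qquad c_{N,k}:=\prod_{j=0}^{k-1}\frac{(N+2j)!}{(2j)!}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
In this proof, $u\lesssim v$ means $u\le\kappa^{Ck(k+r)}v$ for a numerical constant $C$. By Stirling's formula, $c_{N,k}\lesssim(N/e)^{Nk}$. Let $p(X)$ be the expectation of \eqref{eq:density}, restricted to those $(A,\y)$ that satisfy the first two conditions of $\mathcal E$. By \eqref{eq:apriori}, we have to integrate $p$ over $\mathcal B\cap\{\|X\|_F\le\kappa^4\}$. Fix $X$ in this set, and let $\Theta=\Theta(X)$.

\emph{Step 1: Splitting $A$.} Complete $[X_0,WQ^{-1/2}]$ to an orthogonal matrix, and write $A$ in this basis as $[G,\Gamma_0,Z]$. Then $(G,\y)$, $\Gamma_0\in\R^{m\times k}$ and $Z\in\R^{m\times N}$ are independent. The matrix $V:=AX=(G\Theta+\Gamma_0)Q^{1/2}$ does not involve $Z$, and neither do $\Psi$ and $D$. Since $\|\mathcal H_A(D)\|\le\kappa^3$, Fischer's inequality gives $\det\mathcal H_A(D)\lesssim\det\mathcal H_Z(D)$.

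Put $\Omega:=\Psi^\T\Psi+\epsilon^2I_k$. By \eqref{eq:apriori}, $\kappa^{-10}I\preceq\Omega\preceq\kappa^{13}I$. Round the entries of $\Omega$ to multiples of $\kappa^{-14}$ and add $\kappa^{-13}I$. The result $\Omega'$ belongs to a deterministic set of at most $\kappa^{28k^2}$ positive definite matrices, and
\begin{equation}\label{eq:net}
\Omega\preceq\Omega'\preceq(1+1/N)\,\Omega .
\end{equation}
It therefore suffices to fix $\Omega'$ and to bound the contribution of the event \eqref{eq:net}, which does not involve $Z$. We drop all other restrictions on $(A,\y)$. Let $\Lambda$ be the positive definite solution of
\begin{equation}\label{eq:Lambda}
\Lambda\Omega'\Lambda=NQ .
\end{equation}
This matrix is deterministic.

\emph{Step 2: Integrating over $Z$.} The weight $\exp(-\|Z^\T\Psi\|_F^2/(2\epsilon^2))$ changes the covariance of the columns of $Z$ to $\Sigma:=(I+\epsilon^{-2}\Psi\Psi^\T)^{-1}\preceq I$. Since $\det\Sigma=\epsilon^{2k}/\det\Omega$, we have
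\begin{equation}\label{eq:Zint}
\E_Z\Big[(2\pi\epsilon^2)^{-\frac{Nk}2}e^{-\frac{\|Z^\T\Psi\|_F^2}{2\epsilon^2}}\det\mathcal H_Z(D)\Big]=(2\pi)^{-\frac{Nk}2}(\det\Omega)^{-\frac N2}\,\E_Z\det\mathcal H_{\Sigma^{1/2}Z}(D).
\end{equation}
Apply Lemma~\ref{lem:det} to $(\Sigma\otimes\Lambda)^{1/2}D(\Sigma\otimes\Lambda)^{1/2}$, and use $\Sigma\preceq I$. This gives
\[
\E_Z\det\mathcal H_{\Sigma^{1/2}Z}(D)\le c_{N,k}(\det\Lambda)^{-N}J,\qquad J:=\det\big(I+(I_m\otimes\Lambda)D\big).
\]
By \eqref{eq:net} and \eqref{eq:Lambda}, the quantity \eqref{eq:Zint} is
\begin{equation}\label{eq:factor1}
\lesssim\Big(\frac N{2\pi e^2}\Big)^{Nk/2}(\det Q)^{-N/2}\,J .
\end{equation}
The remaining factor of \eqref{eq:density} is $\lesssim\exp(-\frac12\|B_0\|_F^2-\frac12\|B_1\|_F^2)$, where $B_0:=\epsilon^{-1}\Gamma_0^\T\Psi$ and $B_1:=\epsilon^{-1}G^\T\Psi$.

\emph{Step 3: Absorbing $J$ as a Jacobian.} Define
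\[
\Phi:=\Psi\Lambda Q^{-1/2},\qquad\Upsilon:=\epsilon\Lambda Q^{-1/2},\qquad\Gamma:=\Gamma_0+\Phi,\qquad B_2:=B_0-\Upsilon^\T .
\]
By \eqref{eq:net} and \eqref{eq:Lambda}, the matrix $M:=\Phi^\T\Phi+\Upsilon^\T\Upsilon=Q^{-1/2}\Lambda\Omega\Lambda Q^{-1/2}$ satisfies $(N-1)I\preceq M\preceq NI$. In particular, $\|\Phi\|$ and $\|\Upsilon\|$ are at most $\sqrt N$. Direct expansion, using $\Gamma_0^\T\Phi=B_0\Upsilon$, gives
\[
G^\T\Phi=B_1\Upsilon,\qquad\Gamma^\T\Phi=M+B_2\Upsilon,\qquad\|\Gamma\|_F^2+\|B_2\|_F^2=\|\Gamma_0\|_F^2+\|B_0\|_F^2+\tr M .
\]
If $\|B_1\|_F\le t$ and $\|B_2\|_F\le t$, the three inequalities in \eqref{eq:Dt} hold. Consequently,
\begin{equation}\label{eq:factor2}
e^{-\frac12(\|\Gamma_0\|_F^2+\|B_0\|_F^2+\|B_1\|_F^2)}\le e^{Nk/2}\,e^{-\frac12\|\Gamma\|_F^2}\big(\mathbf 1_{\mathcal D_t}+e^{-t^2/2}\big).
\end{equation}

Now fix $(G,\y)$ and put $U:=(G\Theta+\Gamma)Q^{1/2}=V+\nabla F(V,\y)\Lambda$. By convexity, $V$ is the unique minimizer in the Moreau envelope
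\[
F_\Lambda(U,\y):=\min_{V'}\Big\{F(V',\y)+\tfrac12\|(U-V')\Lambda^{-1/2}\|_F^2\Big\}.
\]
The envelope is convex and differentiable, with $\nabla F_\Lambda(U,\y)=\Psi$. Hence $\Gamma_0\mapsto\Gamma$ is a diffeomorphism, and its Jacobian determinant is exactly $J$. Moreover,
\[
\Phi=\nabla\tilde F(G\Theta+\Gamma,\y)S^{-1}\quad\text{for}\quad\tilde F(\,\cdot\,,\y):=F_\Lambda(\,\cdot\,Q^{1/2},\y),\quad S:=Q^{1/2}\Lambda^{-1}Q^{1/2}.
\]
We insert \eqref{eq:factor1} and \eqref{eq:factor2}, drop the restriction \eqref{eq:net}, and change variables from $\Gamma_0$ to $\Gamma$. The factor $J$ disappears, and $\Gamma$ becomes a standard Gaussian matrix independent of $(G,\y)$. Thus
\begin{equation}\label{eq:pX}
p(X)\lesssim\Big(\frac N{2\pi e}\Big)^{Nk/2}(\det Q)^{-N/2}\big(\pi_t(\Theta(X))+e^{-t^2/2}\big).
\end{equation}

\emph{Step 4: Integrating over $X$.} The coordinates $X_0^\T X$ contribute at most $(2\kappa^4)^{rk}\lesssim1$. The columns of $W$ lie in a space of dimension $N+k$, and $(\det Q)^{1/2}$ is the product of the distances of each column to the span of the preceding ones. We integrate the columns from last to first. For column $j$, the component orthogonal to that span has dimension $d=N+k-j+1>N$, and
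\[
\int_{w\in\R^d,\ \|w\|\le\kappa^4}\|w\|^{-N}\,dw\le d\Big(\frac{2\pi e}d\Big)^{d/2}\kappa^{4k}\le n\kappa^{4k}\Big(\frac{2\pi e}N\Big)^{N/2}.
\]
The other $j-1$ coordinates contribute at most $(2\kappa^4)^k$. So the integral of $(\det Q)^{-N/2}$ is $\lesssim(2\pi e/N)^{Nk/2}$. This cancels the first factor in \eqref{eq:pX} and proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By continuity we may assume $D\succ0$. On $\R^m\otimes\R^{2k}$, consider the antisymmetric matrix
\[
K:=\begin{pmatrix}0&D^{-1}\\-D^{-1}&0\end{pmatrix}.
\]
Let $B$ be an antisymmetric $2k\times2k$ matrix whose entries above the diagonal are independent standard complex Gaussians.

\emph{Step 1: Duality.} We claim that
\begin{equation}\label{eq:duality}
\E\Pf\begin{pmatrix}K&Z\otimes I_{2k}\\-Z^\T\otimes I_{2k}&0\end{pmatrix}=\E\Pf\begin{pmatrix}K+I_m\otimes B&0\\0&-I_N\otimes\bar B\end{pmatrix}.
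\end{equation}
The Pfaffian of an antisymmetric matrix is the top coefficient of the exponential of the associated $2$-form. Work in the exterior algebra with generators $\chi_{i\alpha}$ and $\eta_{l\alpha}$, for $i\le m$, $l\le N$ and $\alpha\le2k$. Put $P_{\alpha\beta}=\sum_i\chi_{i\alpha}\chi_{i\beta}$ and $R_{\alpha\beta}=\sum_l\eta_{l\alpha}\eta_{l\beta}$. The random parts of the two $2$-forms in \eqref{eq:duality} are
\[
\omega=\sum_{i,l}Z_{il}\sum_\alpha\chi_{i\alpha}\eta_{l\alpha},\qquad\omega'=\sum_{\alpha<\beta}\big(B_{\alpha\beta}P_{\alpha\beta}-\bar B_{\alpha\beta}R_{\alpha\beta}\big).
\]
Since $2$-forms commute, a centered Gaussian $2$-form satisfies $\E e^\omega=e^{\E\omega^2/2}$. Both $\frac12\E\omega^2$ and $\frac12\E\omega'^2$ equal $-\sum_{\alpha<\beta}P_{\alpha\beta}R_{\alpha\beta}$. This proves \eqref{eq:duality}.

By the Schur complement formula, the Pfaffian on the left equals $\pm\Pf(K)\det\mathcal H_Z(D)$, with a sign that depends only on the dimensions. Hence
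\begin{equation}\label{eq:dual2}
\E\det\mathcal H_Z(D)=\big|\E\big[p(B)\,\overline{\Pf(B)}^{\,N}\big]\big|,\qquad p(B):=\frac{\Pf(K+I_m\otimes B)}{\Pf(K)} .
\end{equation}

\emph{Step 2: Averaging.} With $dU$ the Haar probability measure on the unitary group of size $2k$, define the polynomial
\[
\tilde p(B):=\int p(UBU^\T)(\det U)^{-N}\,dU .
\]
The law of $B$ is invariant under $B\mapsto UBU^\T$, and $\Pf(UBU^\T)=\det(U)\Pf(B)$. So $p$ can be replaced by $\tilde p$ in \eqref{eq:dual2}. The identity $\tilde p(UBU^\T)=(\det U)^N\tilde p(B)$ holds for unitary $U$. Both sides are polynomials in $U$, so it holds for all complex $U$. Every antisymmetric matrix has the form $UB_\circ U^\T$, where $B_\circ$ is the standard symplectic matrix with $\Pf(B_\circ)=1$. It follows that $\tilde p(B)=\tilde p(B_\circ)\Pf(B)^N$, and therefore
\[
\E\det\mathcal H_Z(D)=|\tilde p(B_\circ)|\ \E|\Pf(B)|^{2N}.
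\]

\emph{Step 3: The two factors.} For unitary $U$, the matrix $B'=UB_\circ U^\T$ is unitary. The singular values of $K^{-1}(I_m\otimes B')$ are then the eigenvalues of $D$, each taken twice. By Weyl's inequality between eigenvalues and singular values,
\[
|p(B')|^2=\big|\det\big(I+K^{-1}(I_m\otimes B')\big)\big|\le\det(I+D)^2 .
\]
Thus $|\tilde p(B_\circ)|\le\det(I+D)$.

Finally, rotate the first row of $B$ onto the second coordinate vector, expand the Pfaffian, and repeat. This shows that $|\Pf(B)|^2$ is distributed as a product of independent Gamma variables with shapes $2k-1,2k-3,\dots,1$. Its $N$-th moment is $c_{N,k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}[Proof of part (1)]
\emph{Step 1: The limit $\lambda=0$.} Define vectors in $\R^r$ recursively by
\[
u_j:=\E\big[g\,T_j(\ip{u_1}g,\dots,\ip{u_{j-1}}g,y)\big].
\]
We show that they are almost surely linearly independent. Condition on the parameters of $T_1,\dots,T_{j-1}$, and let $U$ be the span of $u_1,\dots,u_{j-1}$. Since $U\ne\R^r$, it is not saturated. So there is $z\perp U$ such that $\E[\ip zg\mid P_Ug,y]$ is not almost surely zero.

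Weight the law of $(g,y)$ by $\ip zg$, and push it forward under the map to $(\arctan y,\ip{u_1}g,\dots,\ip{u_{j-1}}g)$. The result is a non-zero signed measure with Gaussian tails. Its Fourier transform is entire and not identically zero. The number $\ip z{u_j}$ is the real part of $e^{\mathrm i\phi_j}$ times this transform, evaluated at $(\nu_j,(w_{jl})_{l<j})$. It is thus a non-zero real-analytic function of the parameters of $T_j$, and it vanishes only on a null set. Hence $u_j\notin U$ almost surely.

\emph{Step 2: Positive $\lambda$.} Let $M_\lambda$ minimize the strongly convex function $M\mapsto\E\mathcal L_\star(M^\T g,y)$. It is the unique solution of
\[
\E\big[g\,\lambda^{-2j}\partial_j\mathcal L_\star(M^\T g,y)\big]=0,\qquad j=1,\dots,r .
\]
By \eqref{eq:grad}, this system is analytic in $(M,\lambda)$, including at $\lambda=0$. At $\lambda=0$ its solution is $[u_1,\dots,u_r]$, and its Jacobian is block triangular with identity blocks on the diagonal. For $0<\lambda<1/(6r)$, the Jacobian is invertible by strong convexity. By the implicit function theorem, $\det M_\lambda$ is analytic on $[0,1/(6r))$. It is non-zero at $0$, so $M:=M_\lambda$ is invertible for almost every $\lambda$.

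\emph{Step 3: Finite samples.} This step follows the argument of \cite{PV,Genzel}. Let $L$ be the set of $H\in K-X_0M$ with $\|H\|_F\le t$. Let $\Psi$ and $\tilde\Psi$ have rows $\nabla\mathcal L_\star(M^\T X_0^\T a_i,y_i)$ and $\nabla\mathcal L_\star(M^\T X_0^\T a_i,\tilde y_i)$. By the choice of $M$, the matrix $G^\T\Psi$ is a sum of independent centered terms, so $\E\|G^\T\Psi\|_F\le C\sqrt m$. Given $(G,\y)$, the matrix $(I-X_0X_0^\T)A^\T\Psi$ is centered Gaussian with covariance at most $\|\Psi\|^2I$. Hence
\[
\E\sup_{H\in L}\ip{-A^\T\Psi}H\le Ct\sqrt{md}.
\]
Since $\nabla\mathcal L_\star$ is Lipschitz in $y$, we also have $\|\tilde\Psi-\Psi\|_F\le C\sqrt m\,\varepsilon_{\rm adv}$.

The deviation inequality of \cite{LMPV} states that, for bounded $T\subset\R^n$ and $a\sim\mathcal N(0,I_n)$,
\[
\E\sup_{h\in T}\big|\|Ah\|-\sqrt m\,\|h\|\big|\le C\,\E\sup_{h\in T}|\ip ah| .
\]
Apply it to the set of $j$-th columns of $L$, for each $j\le r$. These sets contain $0$, so the right-hand side is at most $Ct\sqrt d$. For $m\ge Cd$, Markov's inequality now shows that, with high probability, every $H\in L$ with $\|H\|_F=t$ satisfies
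\[
\tfrac12\sqrt m\,t\le\|AH\|_F\le2\sqrt m\,t,\qquad\ip{A^\T\Psi}H\ge-Ct\sqrt{md}.
\]
By strong convexity of $\mathcal L_\star$, the objective at $X_0M+H$ then exceeds its value at $X_0M$ by at least
\[
\ip{\tilde\Psi}{AH}+c\|AH\|_F^2\ge mt\Big(\frac c4\,t-C\sqrt{d/m}-C\varepsilon_{\rm adv}\Big)>0 .
\]
Since $K$ and the objective are convex, no minimizer lies at distance more than $t$ from $X_0M$.
\end{proof}

\begin{proof}[Proof of part (2)]
Let the columns of $X_1$ be an orthonormal basis of $X_0U$. We reveal these directions to the estimator by setting $\y':=(\y,AX_1)$. On the orthogonal complement of the range of $X_1$, the observations $\y'$ follow (M1) with signal matrix $X_2$. They satisfy (M2). They also satisfy (M3) with $q=1$, because $U$ is saturated. Put
\[
F'(V,\y'):=\min_\mu F(V+AX_1\mu,\y).
\]
This function is convex, and it is $C^2$ by the implicit function theorem. Its Hessian is a Schur complement of $\nabla^2F$, so it lies between $0$ and $\kappa I$. At $V=0$, the minimizing $AX_1\mu$ has Frobenius norm at most $\kappa^2$, which gives $\|\nabla F'(0,\y')\|_F\le\kappa^4$. Thus $F'$ satisfies (L1) with $\kappa^4$ in place of $\kappa$.

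Partial minimization preserves the modulus of strong convexity. So the objective of $(P_{F'})$ is $\kappa^{-1}$-strongly convex whenever $\sigma_{\min}(A)\ge1$, and its minimizer is $X':=(I-X_1X_1^\T)\hat X$. Theorem~\ref{thm:lower} gives, with high probability and for all unit vectors $e$,
\[
\|X_2^\T\hat Xe\|=\|X_2^\T X'e\|\le\rho_k\|X'e\|+\kappa^{-8}\le\rho_k\|\hat Xe\|+\kappa^{-8}.
\]
Here $\rho_k\le\min\{\tau/2,1/4\}$ for small $c$, by the computation in the proof of Theorem~\ref{thm:tradeoff}(1) with $q=1$.
\end{proof}

\end{document}
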